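\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator*{\E}{\rm E}
\newcommand{\dis}{\mathrm{disc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{The Price of Efficiency in Learning Halfspaces\\ with Drifting Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to a factor $d^{o(1)}$, how accurately a drifting halfspace in $\Rset^d$ can be tracked by a polynomial-time algorithm that returns halfspaces. With drift $\Delta$ per step, empirical risk minimization over a window has error $\widetilde O(\sqrt{d\Delta})$, while the efficient algorithm of Helmbold and Long has error $\widetilde O(d\sqrt\Delta)$. We prove that the second rate is optimal. Unless $\mathrm{NP}=\mathrm{RP}$, error $d^{-\delta}\min\{1,d\sqrt\Delta\}$ cannot be achieved for any $\delta>0$, even with noise-free labels and a fixed, known input distribution. The main step settles the approximability of empirical risk minimization itself: the least number of mistakes of a halfspace, which can be approximated within a factor $d+2$, is NP-hard to approximate within $d^{1-\delta}$. The proofs rely on lossless condensers and do not use the PCP theorem.
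\end{abstract}

\section{Introduction}

A classifier that stays in service for a long time, such as a spam filter or a fraud detector, is always trained on data from an environment that has since changed. The theory of drifting distributions asks how fast this change can be before learning fails. The answer is well understood when computation is free. Much less is known about polynomial-time algorithms, even for linear classifiers.

Helmbold and Long \cite{HL} studied a fixed input distribution with a target that changes on a set of probability at most $\Delta$ at each step. Bartlett \cite{Bartlett} allowed the distribution to drift. For classes of VC-dimension $d$, Long \cite{Long} obtained error $O(\sqrt{d\Delta})$ without noise and excess error $O((d\Delta)^{1/3})$ in general. Mohri and Mu\~noz Medina \cite{MM} showed that empirical risk minimization (ERM) over a window needs the drift to be small only in discrepancy, and Mazzetto and Upfal \cite{MU} removed the need to know $\Delta$. These algorithms are not efficient for halfspaces. Helmbold and Long also gave an efficient one, but to reach error $\e$ it requires a drift of order $\e^2/(d^2\log\frac1\e)$ instead of $\e^2/d$. Following \cite{CEMV}, Hanneke, Kanade and Yang \cite{HKY} closed this gap up to logarithms for the uniform distribution on the sphere. Efficient algorithms are also known under a margin assumption \cite{MCDD}. For arbitrary distributions the factor $d$ has remained.

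That factor comes from the problem of minimizing the number of mistakes of a halfspace on a sample, for which the known approximation ratios are nearly linear in $d$ \cite{KL,HL,AK}. The classical hardness results exclude constant ratios, and ratios $2^{\log^{1-\delta}d}$ under quasi-polynomial reductions \cite{ABSS,AK}. Later work shows that it is hard even to beat error $1/2$ on nearly separable data \cite{GR,FGKP}. Under stronger assumptions this holds for learners that may return any hypothesis \cite{Daniely,Tiegel}. To our knowledge, no published result excludes a ratio such as $d^{0.99}$.

We determine the exponent of $d$ in both problems. Minimizing mistakes is NP-hard to approximate within $d^{1-\delta}$ for every $\delta>0$. Consequently, the constant in front of the discrepancy in the drifting PAC bound of \cite{MM} becomes $d^{1-o(1)}$ for efficient learners (Section~\ref{sec:pac}). The same loss occurs in tracking, although the data at each time are then perfectly separable (Section~\ref{sec:tracking}). A matching upper bound holds for drift measured by the discrepancy (Section~\ref{sec:algorithm}). As in the model of \cite{MM}, the learner must return a member of the hypothesis set. Our lower bounds do not cover improper learners.

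The reduction encodes an assignment by linear fingerprints and considers local distributions of these fingerprints, in the sense of Sherali and Adams \cite{SA}. We show that distributions of small support can be decoded. We then compose the construction with itself until the support forced on an unsatisfiable formula is almost as large as the dimension. Gaps in list size were obtained without PCPs by Barto and Kozik \cite{BK}. Our use of tables of evaluations was suggested by the recent polynomial-factor hardness of the closest vector problem \cite{OAI}, and expanding graphs were used for near-linear inapproximability by Umans \cite{Umans}. We also use the isolation method of \cite{VV} and, for tracking, a simulation in the style of zero-knowledge PCPs \cite{KPT}, based on coset coding \cite{OW}.

\section{Preliminaries}
\label{sec:prelim}

This section defines the two learning scenarios and states the combinatorial tool that we need.

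Let $H_d$ be the set of halfspaces $h(x)=1_{w\cdot x\ge\theta}$ on $\Rset^d$. For a distribution $D$ over $\Rset^d\times\{0,1\}$, let $\cL_D(h)$ be the probability that $h$ misclassifies an example drawn from $D$. We call $D$ \emph{separable} if $\cL_D(h)=0$ for some $h\in H_d$.

\begin{definition}[\cite{MM}]
The \emph{discrepancy} between $D$ and $D'$ is
\[
\dis(D,D')=\sup_{h\in H_d}|\cL_D(h)-\cL_{D'}(h)|.
\]
\end{definition}

A learner receives independent examples from $D_1,\ldots,D_T$, returns $h_T\in H_d$, and is evaluated on $D_{T+1}$. It may be randomized. It is \emph{efficient} if its running time is polynomial in the bit length of the examples, which have rational coordinates. In the \emph{drifting PAC scenario}, the error is bounded in terms of the discrepancies $\dis(D_t,D_{T+1})$. In the \emph{drifting tracking scenario}, consecutive distributions are assumed close. We use the separable case of the latter, since a lower bound for it also applies to the agnostic case.

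\begin{definition}
Let $\Delta$ and $\e$ be functions of $d$. A learner \emph{$(\Delta,\e)$-tracks halfspaces} if there is a polynomial $t_0$ such that $\E[\cL_{D_{T+1}}(h_T)]\le\e$ for all large $d$, all $T\ge t_0(d)$, and all sequences of separable distributions with $\dis(D_t,D_{t+1})\le\Delta$ for every $t$.
\end{definition}

A sequence has a \emph{fixed marginal} $P$ if $D_t$ is the law of $(x,f_t(x))$ with $x\sim P$, where $f_t\in H_d$ and $P[f_t\ne f_{t+1}]\le\Delta$. This is the model of \cite{HL}. Such sequences satisfy the conditions of the definition.

Our tool is the lossless condenser of Guruswami, Umans and Vadhan. Averages over $s\in\F_q$ are uniform.

\begin{lemma}[{\cite[Theorem 3.3]{GUV}}]
\label{lem:guv}
Let $k,q\ge2$ be powers of two and let $n,\ell\ge1$. Fix an irreducible polynomial $E$ of degree $n$ over $\F_q$, and view $y\in\F_2^n$ as a polynomial of degree less than $n$. For $s\in\F_q$, let
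\[
A_sy=\big((y^{k^i}\bmod E)(s)\big)_{i=0}^{\ell-1}\in\F_q^\ell .
\]
Then every $U\subseteq\F_2^n$ with $|U|\le k^\ell$ satisfies $\E_s|A_sU|\ge(1-nk\ell/q)|U|$.
\end{lemma}

Since $k$ is a power of two, the maps $A_s$ are $\F_2$-linear, as observed in \cite{Cheraghchi}. The polynomial $E$ can be found deterministically in polynomial time \cite{Shoup}. We will also use the lemma in the following form.

\begin{lemma}
\label{lem:decode}
If a random vector $X\in\F_2^n$ takes at most $k^\ell$ values, then there are maps $g_s\colon\F_q^\ell\to\F_2^n$ such that $\E_s\Pr[g_s(A_sX)\ne X]\le nk\ell/q$.
\end{lemma}
\begin{proof}
List the values as $x_1,\ldots,x_m$, with probabilities $p_1\ge\cdots\ge p_m$, and put $p_{m+1}=0$. Let $g_s(a)$ be the first $x_i$ with $A_sx_i=a$, or $0$ if there is none. Exactly $|A_s\{x_1,\ldots,x_i\}|$ of the first $i$ values are decoded correctly. Summation by parts gives
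\[
\Pr[g_s(A_sX)=X]=\sum_{i=1}^m(p_i-p_{i+1})\,|A_s\{x_1,\ldots,x_i\}|.
\]
The claim follows from Lemma~\ref{lem:guv} and $\sum_i(p_i-p_{i+1})\,i=1$. \qed
\end{proof}

\section{Drifting PAC scenario}
\label{sec:pac}

The excess error of ERM is at most twice the average discrepancy, plus a term that vanishes with $T$ \cite{MM}. In this section we show that no efficient learner comes close to this guarantee. We build a linear system, compose it with itself, and turn the result into labeled examples.

Fix an integer $r\ge4$. Let $\varphi$ be a 3CNF formula with $n/2$ variables and a nonempty set $C$ of at most $n$ clauses. By adding unused variables, we may assume that $n$ is a power of two and is sufficiently large in terms of $r$. Let $B$ be any $(n/2)\times n$ matrix over $\F_2$. We call $y\in\F_2^n$ a \emph{witness} if $By$ satisfies $\varphi$. The freedom to choose $B$ is needed only in Section~\ref{sec:tracking}. Set
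\[
k=n^{6r},\qquad q=n^6k=k^{1+1/r}.
\]
The constants hidden in $O(r)$ and $O(1/r)$ are absolute. For fixed $r$, all the objects below can be constructed in time polynomial in $n$.

\subsection{Local distributions of fingerprints}

For $s\in\F_q$, let $A_s$ be the map of Lemma~\ref{lem:guv} with $\ell=2r$. Its values lie in $\Sigma=\F_q^{2r}$. For $c\in C$, let $A_cy\in\F_2^3$ be the three bits of $By$ read by the clause $c$. Consider the complete binary tree whose leaves are the $n$ coordinates. For a node $v$, let $y_v$ be $y$ with all coordinates outside the subtree of $v$ set to zero.

We introduce a \emph{symbol} $F_{v,i}$ for each node $v$ and each $i\in\F_q\cup C$. It ranges over the codomain of $A_i$, and its intended value is $A_iy_v$. Each leaf $v$ has an additional symbol $Y_v\in\F_2$, intended to be the corresponding bit of $y$. Write $1_v$ for the unit vector of a leaf. The intended values for a witness obey the following \emph{rules}:
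\begin{itemize}
\item $F_{v,i}=A_i(Y_v1_v)$ if $v$ is a leaf;
\item $F_{v,i}=F_{v',i}+F_{v'',i}$ if $v$ has children $v'$ and $v''$;
\item $F_{v,c}$ satisfies the clause $c$ if $v$ is the root.
\end{itemize}

Consider real vectors $u$ with a coordinate $u(I,a)$ for each set $I$ of at most five symbols and each assignment $a$ to $I$. There are $b=k^{O(r)}$ coordinates. The coordinate for $I=\emptyset$ is written $u(\emptyset)$ and called the \emph{mass}. Let $Q\subseteq\Rset^b$ be the subspace defined by two kinds of equations:
\begin{itemize}
\item $u(I,a)=0$ if $a$ violates a rule all of whose symbols lie in $I$;
\item for $I\subsetneq I'$, $u(I,a)$ is the sum of $u(I',a')$ over the extensions $a'$ of $a$.
\end{itemize}
A nonzero nonnegative vector of $Q$ has positive mass. A witness $y$ gives a vector $u^y\in Q$ of mass one, whose coordinates are the indicators of the intended values.

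We call the symbols $\tau=F_{v,s}$ with $s\in\F_q$ \emph{views}. We write $\tau(y)=A_sy_v$ and $u(\tau,a)=u(\{\tau\},a)$. There are at most $2nq\le k^2/32$ views.

\begin{lemma}
\label{lem:base}
Suppose that $\varphi$ is unsatisfiable and that $u\in Q$ is nonzero and nonnegative. Then, for some view $\tau$, we have $u(\tau,a)>0$ for more than $k^r$ values of $a$.
\end{lemma}
\begin{proof}
Scale $u$ to have mass one. It then gives a probability distribution to each set of at most five symbols. These distributions agree on common subsets and obey the rules with probability one. Each comparison of events below involves at most five symbols, and so takes place within one of these distributions.

Suppose that every view takes at most $k^r$ values. Let $\gamma=2r/n^5$, which is the error in Lemma~\ref{lem:decode}. For an $\F_2^n$-valued function $X$ of at most two symbols, define
\[
e_v(X)=\tfrac12\E_{s\in\F_q}\Pr[A_sX\ne F_{v,s}]+\tfrac12\E_{c\in C}\Pr[A_cX\ne F_{v,c}].
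\]
We show by induction that, for each node $v$ of height $j$, there is a function $X_v$ of a single view with $e_v(X_v)\le8^j\gamma$.

If $v$ is a leaf, let $X=Y_v1_v$, so that $e_v(X)=0$. Otherwise, let $X=X_{v'}+X_{v''}$. By linearity and the second rule, $A_iX\ne F_{v,i}$ implies that $A_iX_{v'}\ne F_{v',i}$ or $A_iX_{v''}\ne F_{v'',i}$. Hence $e_v(X)\le2\cdot8^{j-1}\gamma$.

In both cases $X$ takes at most $k^{2r}$ values. The maps of Lemma~\ref{lem:decode} therefore satisfy
\[
\E_s\Pr[g_s(F_{v,s})\ne X]\le\E_s\Pr[F_{v,s}\ne A_sX]+\gamma\le2e_v(X)+\gamma .
\]
Choose $s$ for which $\Pr[g_s(F_{v,s})\ne X]$ is at most this bound, and let $X_v=g_s(F_{v,s})$. Then
\[
e_v(X_v)\le e_v(X)+\Pr[X_v\ne X]\le3e_v(X)+\gamma\le8^j\gamma,
\]
which completes the induction.

At the root $v$, we obtain $e_v(X_v)\le n^3\gamma$. By the third rule,
\[
\sum_{c\in C}\Pr[BX_v\text{ violates }c]\le2|C|\,e_v(X_v)\le4r/n<1 .
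\]
All the events in this sum are determined by the same view. Some value of $BX_v$ therefore satisfies $\varphi$, a contradiction. \qed
\end{proof}

\subsection{Composition}

The support $k^r$ is only a small power of the dimension $b$. To close this gap, we repeatedly condition on a view, keeping only a fingerprint of the values seen so far. Each round multiplies the support, while the set of fingerprints stays the same.

Let $R=\F_q^{r^2}$, $M=|R|=k^{r^2+r}$ and $K=k^{r^2}$. Since $n$ is large, we can identify $R\times\Sigma$ with an $\F_2$-subspace of $\F_2^n$. Lemma~\ref{lem:guv} with $\ell=r^2$ gives linear maps $G_s\colon R\times\Sigma\to R$ such that every set $U$ of size at most $K$ has $|G_sU|\ge|U|/2$ for some $s\in\F_q$.

Let $W$ be the set of words of length at most $2r$ whose letters are pairs $(\tau,s)$ of a view and an element of $\F_q$. The empty word is denoted by $o$, and $|W|=k^{O(r)}$. Consider vectors $z$ made of one \emph{block} $z_{\alpha,\rho}\in\Rset^b$ for each $\alpha\in W$ and $\rho\in R$. Their dimension $d=|W|Mb$ satisfies
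\begin{equation}
\label{eq:dimension}
k^{r^2}\le M\le d\le k^{r^2+O(r)} .
\end{equation}
Let $V\subseteq\Rset^d$ be the subspace in which every block lies in $Q$ and
\begin{equation}
\label{eq:link}
z_{\alpha(\tau,s),\rho'}(\emptyset)=\sum_{(\rho,a)\colon G_s(\rho,a)=\rho'}z_{\alpha,\rho}(\tau,a)
\end{equation}
for all words $\alpha(\tau,s)\in W$ and all $\rho'\in R$. Write $z_\alpha=(z_{\alpha,\rho})_{\rho\in R}$ and $\lambda(z)=z_{o,0}(\emptyset)$.

For any $y\in\F_2^n$, define
\[
\rho_o(y)=0,\qquad\rho_{\alpha(\tau,s)}(y)=G_s(\rho_\alpha(y),\tau(y)).
\]
These maps are $\F_2$-linear and do not depend on $\varphi$ or $B$. For a witness $y$, let $z^y_{\alpha,\rho}$ be $u^y$ if $\rho=\rho_\alpha(y)$, and zero otherwise. Then $z^y$ is a nonnegative vector of $V$ with $\lambda(z^y)=1$.

The next lemma allows a few negative coordinates, because a halfspace may violate some of the constraints that we impose on it.

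\begin{lemma}
\label{lem:compose}
Suppose that $z\in V$ has $\lambda(z)>0$ and that, for every $\alpha\in W$,
\begin{enumerate}
\item[(i)] at most $K/8$ blocks of $z_\alpha$ have positive mass;
\item[(ii)] at most a fraction $1/(2b)$ of the nonzero coordinates of $z_\alpha$ are negative.
\end{enumerate}
Then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Call a block \emph{good} if it is nonzero and nonnegative, and let $m_\alpha$ be the number of good blocks of $z_\alpha$. If $z_\alpha$ has $S$ nonzero blocks, then by (ii) it has at most $S/2$ negative coordinates. Thus $m_\alpha\ge S/2$, and $z_\alpha$ has at most $m_\alpha$ negative coordinates. In particular $m_o\ge1$. By (i), $m_\alpha\le K/8$ for every $\alpha$.

Suppose that $\varphi$ is unsatisfiable, and let $\alpha$ have length less than $2r$. Lemma~\ref{lem:base} assigns a view to each good block of $z_\alpha$. For the view $\tau$ assigned most often, the set
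\[
U_0=\{(\rho,a)\colon z_{\alpha,\rho}(\tau,a)>0\}
\]
has at least $32k^{r-2}m_\alpha$ elements. Take $U\subseteq U_0$ of size $\min\{|U_0|,K\}$, choose $s$ with $|G_sU|\ge|U|/2$, and put $\alpha'=\alpha(\tau,s)$.

For $\rho'\in G_sU$, the sum in \eqref{eq:link} has a positive term. Sums for different $\rho'$ involve disjoint sets of coordinates, so at most $m_\alpha$ of them have a negative term. Hence at least $|U|/2-m_\alpha$ blocks of $z_{\alpha'}$ have positive mass. If $|U|=K$, this number is at least $3K/8$, contradicting (i). Therefore $U=U_0$, and
\[
m_{\alpha'}\ge\tfrac12\big(16k^{r-2}-1\big)m_\alpha\ge k^{r-2}m_\alpha .
\]
Applying this step $2r$ times, starting from $o$, gives a word $\alpha$ with $m_\alpha\ge k^{2r(r-2)}\ge K$, a contradiction. \qed
\end{proof}

\subsection{Hardness of minimizing mistakes}

Let $\Pi$ be the orthogonal projection onto $V$, which is a rational matrix. We represent a linear form $z\mapsto\psi\cdot z$ by the point $x=\Pi\psi$. For any weight vector $w$, the product $w\cdot x$ is then the value of the form at $z=\Pi w\in V$.

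Let $J\ge1$ be an integer and let $\zeta=1/(4d\cdot d!)$. Let $L$ be the least integer with $2^L\ge4Mb$, and index the coordinates of each $z_\alpha$ by distinct elements of $\F_{2^L}$. The distribution $D_\varphi$ draws one of four kinds of \emph{tests}, each with probability $1/4$, and outputs the corresponding labeled point. All choices are uniform and independent.
\begin{enumerate}
\item The zero form, with label $1$.
\item The form $-\zeta\lambda(z)$, with label $0$.
\item \emph{Sign test.} Choose $\alpha\in W$, $i\in\{1,\ldots,L\}$ and $\mu,\nu\in\F_{2^L}$. The form is the sum of the coordinates of $z_\alpha$ whose index $e$ is such that the first $i$ bits of $\mu e+\nu$ are zero. The label is $1$.
\item \emph{Sparsity test $(\alpha,\rho,j)$.} Choose $\alpha\in W$, $\rho\in R$ and $j\in\{0,\ldots,J-1\}$. The form is $(j\zeta/J)\lambda(z)-z_{\alpha,\rho}(\emptyset)$. The label is $1$.
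\end{enumerate}
Define $\eta=1/(4M)$ and $\e_0=1/(64|W|Lbk^r)$. By \eqref{eq:dimension},
\begin{equation}
\label{eq:gap}
\eta\le d^{-1+O(1/r)}\qquad\text{and}\qquad\e_0\ge d^{-O(1/r)} .
\end{equation}

\begin{proposition}
\label{prop:gap}
If $y$ is a witness, then the halfspace $1_{z^y\cdot x\ge0}$ has error $\eta$ on $D_\varphi$. If $\varphi$ is unsatisfiable, then every halfspace has error at least $\e_0$.
\end{proposition}
\begin{proof}
The halfspace of a witness $y$ fails exactly the sparsity tests with $\rho=\rho_\alpha(y)$. This proves the first claim.

Now let $1_{w\cdot x\ge\theta}$ have error less than $\e_0$, and put $z=\Pi w$. The first two tests are passed, so $-\zeta\lambda(z)<\theta\le0$. After rescaling, $\lambda(z)=1$ and $\theta>-\zeta$. Let $\Psi$ consist of the forms of the sign tests that are passed, together with the forms $-z_{\alpha,\rho}(\emptyset)$ for which some test $(\alpha,\rho,j)$ is passed. Every form in $\Psi$ has value at least $-2\zeta$ at $z$.

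We first remove this slack, by showing that some $z'\in V$ has $\lambda(z')>0$ and $\psi(z')\ge0$ for all $\psi\in\Psi$. Otherwise, by Farkas' lemma, $-\lambda$ is a nonnegative combination of forms in $\Psi$ and of the equations defining $V$, taken with either sign. By Carath\'eodory's theorem, the forms used can be chosen linearly independent, so there are at most $d$ of them. Their coefficients, and those of $\lambda$, lie in $\{0,\pm1\}$. By Cramer's rule, each weight in the combination is at most $d!$. Evaluating at $z$ gives $-1\ge-2\zeta d\cdot d!=-1/2$, which is false.

We check that $z'$ satisfies the conditions of Lemma~\ref{lem:compose}. If $z'_{\alpha,\rho}$ has positive mass, then the original halfspace fails $(\alpha,\rho,j)$ for every $j$. A violation of (i) would thus give an error of at least $K/(32|W|M)\ge\e_0$.

Suppose that (ii) is violated at $\alpha$. Let $N$ be the number of nonzero coordinates of $z'_\alpha$, and choose $i\le L$ with $2N\le2^i<4N$. Given $\alpha$ and $i$, the sign test selects coordinates pairwise independently, each with probability $2^{-i}$. A given nonzero coordinate is therefore the only nonzero one selected with probability at least $2^{-i}(1-N2^{-i})\ge1/(8N)$. These events are disjoint, and more than $N/(2b)$ coordinates are negative. So the form is negative at $z'$ with probability at least $1/(16b)$. Such a form is not in $\Psi$, and hence the error is at least $1/(64|W|Lb)\ge\e_0$.

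Both conditions hold, so $\varphi$ is satisfiable. \qed
\end{proof}

\begin{theorem}
\label{th:erm}
For every $\delta>0$, given a list of labeled points in $\mathbb{Q}^d$, it is NP-hard to distinguish the case where some halfspace misclassifies at most a fraction $d^{-1+\delta}$ of the list from the case where every halfspace misclassifies at least a fraction $d^{-\delta}$. In particular, for every $\delta>0$, the least number of mistakes is NP-hard to approximate within $d^{1-\delta}$.
\end{theorem}
\begin{proof}
Take $J=1$ and let $B$ select the first $n/2$ coordinates, so that witnesses exist whenever $\varphi$ is satisfiable. The probabilities of the tests have a common denominator that is polynomial in $n$. Thus $D_\varphi$ is uniform on a list of polynomial length. Apply Proposition~\ref{prop:gap} and \eqref{eq:gap} with $r$ large enough. \qed
\end{proof}

\begin{corollary}
\label{cor:pac}
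Fix $\delta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner guarantees, for $T$ polynomial in $d$ and $1/\e$ and whenever $D_{T+1}$ is separable, that
\[
\E[\cL_{D_{T+1}}(h_T)]\le\frac{d^{1-\delta}}{T}\sum_{t=1}^T\dis(D_t,D_{T+1})+\e .
\]
\end{corollary}
\begin{proof}
Let $D$ be uniform on an instance of Theorem~\ref{th:erm} with parameter $\delta/4$. Run the learner with $D_1=\cdots=D_T=D$ and $\e=d^{-3\delta/4}$, and accept if $\cL_D(h_T)<d^{-\delta/4}$. In the second case of the theorem, this never happens. In the first case, let $D_{T+1}$ be $D$ relabeled by the best halfspace. Then $\dis(D,D_{T+1})\le d^{-1+\delta/4}$, so $\E[\cL_D(h_T)]\le3d^{-3\delta/4}$. By Markov's inequality, we accept with probability $1-o(1)$. \qed
\end{proof}

\section{Drifting Tracking scenario}
\label{sec:tracking}

This section proves the lower bound for tracking. It does not follow directly from Theorem~\ref{th:erm}, because every $D_t$ must now be separable. A long sample labeled by a single witness would reveal a good halfspace by linear programming, and the reduction has no witness with which to produce such labels.

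We let the target move through a sequence of random witnesses, each of which is abandoned after affecting only a few observed labels. For a random $B$, these few labels can be simulated without any witness. Put $\kappa=\lfloor\sqrt n\rfloor$.

\begin{lemma}
\label{lem:hide}
With probability $1-o(1)$, a uniformly random $B$ has full rank and the following property. For all $\xi\in\F_2^{n/2}$ and $\alpha_1,\ldots,\alpha_\kappa\in W$, the law of $(\rho_{\alpha_1}(y),\ldots,\rho_{\alpha_\kappa}(y))$ is the same for $y$ uniform on $\{y\colon By=\xi\}$ as for $y$ uniform on $\F_2^n$.
\end{lemma}
\begin{proof}
The bits of $\rho_{\alpha_1},\ldots,\rho_{\alpha_\kappa}$ span a space $Z$ of at most $M^\kappa$ linear forms on $\F_2^n$, which does not depend on $B$. Each nontrivial combination of the rows of $B$ is uniformly distributed. The probability that one of them lies in $Z$, for some choice of the words, is at most
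\[
|W|^\kappa M^\kappa2^{n/2}2^{-n}\le d^\kappa2^{-n/2}=o(1).
\]
Otherwise $B$ has full rank and its row space meets each $Z$ only in zero. For uniform $y$, the vector $By$ is then independent of the values of the forms in $Z$. \qed
\end{proof}

The learner also observes which labels are not affected. The following standard consequence of inclusion--exclusion accounts for this.

\begin{lemma}
\label{lem:tv}
Let $N$ and $N'$ be random subsets of a finite set, with $\Pr[I\subseteq N]=\Pr[I\subseteq N']$ whenever $|I|<\kappa$. Then the total variation distance between their laws is at most $2^{\kappa-1}\big(\E\binom{|N|}{\kappa}+\E\binom{|N'|}{\kappa}\big)$.
\end{lemma}
\begin{proof}
For a set $S$ with $|S|<\kappa$, the Bonferroni inequalities give
\[
\Big|\Pr[N=S]-\sum_{I\supseteq S,\,|I|<\kappa}(-1)^{|I\setminus S|}\Pr[I\subseteq N]\Big|\le\sum_{I\supseteq S,\,|I|=\kappa}\Pr[I\subseteq N].
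\]
The alternating sum is the same for $N$ and $N'$. The right-hand sides add up to $(2^\kappa-1)\E\binom{|N|}{\kappa}$, and $\Pr[|N|\ge\kappa]\le\E\binom{|N|}{\kappa}$. With the same bounds for $N'$, the sum of $|\Pr[N=S]-\Pr[N'=S]|$ over all sets $S$ is at most twice the stated quantity. \qed
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{th:tracking}
Fix $\delta,c>0$, and let $\Delta=\Delta(d)\in[d^{-c},1]$ be rational and computable in time polynomial in $d$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner $(\Delta,\e)$-tracks halfspaces with
\[
\e=d^{-\delta}\min\{1,d\sqrt\Delta\}.
\]
This holds even for sequences with a fixed marginal that is given to the learner.
\end{theorem}
\begin{proof}
Suppose that such a learner exists. We use it to decide whether $\varphi$ is satisfiable.

\emph{Parameters.} Let $\beta$ be the largest power of two not exceeding $\min\{1,\sqrt\Delta/\eta\}$. By \eqref{eq:gap}, $\beta\e_0\ge d^{-O(1/r)}\min\{1,d\sqrt\Delta\}$. We can thus fix $r$, depending only on $\delta$, so that for large $n$
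\begin{equation}
\label{eq:choice}
\e+2\beta\eta\le\beta\e_0/10 .
\end{equation}
Set $p=\beta\eta$ and $J=\lceil p/\Delta\rceil$. Then $J$ is polynomial in $d$, $p/J\le\Delta$, and $Jp\le p^2/\Delta+p\le2$.

Draw $B$ uniformly at random. Let $D$ draw a test from $D_\varphi$ with probability $\beta$, and take the first test (the origin, with label $1$) otherwise. Let $P$ be the marginal of $D$, and let $T\ge t_0(d)$ be an integer polynomial in $d$. For $i\ge0$, define the levels
\[
J_i(t)=\min\big\{J,\ \max\{0,\ 2J-|t-2Ji|\}\big\}.
\]
Each level is positive at fewer than $4J$ times. At any time at most two levels are positive, and one of them equals $J$. From $t$ to $t+1$, exactly one level changes, and it changes by one.

\emph{The reduction.} Draw $T$ independent tests from $D$. Independently, draw $y^{(0)},\ldots,y^{(T+1)}$ uniformly from $\F_2^n$. Let $N_i$ be the set of times $t\le T$ at which the test is a sparsity test $(\alpha,\rho,j)$ with
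\begin{equation}
\label{eq:flip}
\rho=\rho_\alpha(y^{(i)})\qquad\text{and}\qquad j<J_i(t).
\end{equation}
Change the label to $0$ at the times in $\bigcup_iN_i$, and give $P$ and the resulting examples to the learner. Compute $\cL_D(h_T)$, and accept if it is less than $\beta\e_0$. This takes polynomial time. By Proposition~\ref{prop:gap}, an unsatisfiable formula is never accepted.

Assume from now on that $\xi$ satisfies $\varphi$ and that $B$ is as in Lemma~\ref{lem:hide}. We compare the reduction with an \emph{ideal experiment}, whose only difference is that the $y^{(i)}$ are drawn uniformly from $\{y\colon By=\xi\}$. They are then witnesses.

\emph{The ideal experiment is a drifting halfspace.} Fix the witnesses. For $t=2Ji+l$ with $0\le l<2J$, define $f_t(x)=1_{w_t\cdot x\ge0}$, where
\[
w_t=(1-\omega_l)\,z^{y^{(i)}}+\omega_l\,z^{y^{(i+1)}},\qquad
\omega_l=\begin{cases}l\zeta/J&\text{if }l\le J,\\ 1-(2J-l)\zeta/J&\text{if }l>J.\end{cases}
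\]
The vector $w_t$ lies in $V$, is nonnegative, and has $\lambda(w_t)=1$. So $f_t$ passes all tests of the first three kinds. It gives label $0$ to $(\alpha,\rho,j)$ exactly when the block $(\alpha,\rho)$ of $w_t$ has mass greater than $j\zeta/J$.

The weight of $y^{(i)}$ exceeds $j\zeta/J$ if and only if $j<\min\{J,2J-l\}=J_i(t)$. The weight of $y^{(i+1)}$ does so if and only if $j<\min\{J,l\}=J_{i+1}(t)$. If both witnesses occupy the block, then its mass is one, and one of the two levels equals $J$. In all cases, the label is $0$ exactly when \eqref{eq:flip} holds for some index. The examples of the ideal experiment are therefore drawn independently from $P$ and labeled by $f_1,\ldots,f_T$.

Changing a level by one affects tests of total probability at most $p/J$, so $P[f_t\ne f_{t+1}]\le\Delta$. The guarantee of the learner thus applies. Moreover, $f_{T+1}$ disagrees with the labels of $D$ with probability at most $2p$. By \eqref{eq:choice},
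\[
\E[\cL_D(h_T)]\le\e+2p\le\beta\e_0/10 .
\]
By Markov's inequality, the ideal experiment accepts with probability at least $9/10$.

\emph{The two experiments are close.} Condition on the $T$ tests. In each experiment, the sets $N_i$ are then independent and determine the labels. For $|I|<\kappa$, the event $I\subseteq N_i$ depends on fewer than $\kappa$ of the values $\rho_\alpha(y^{(i)})$. By Lemma~\ref{lem:hide}, it has the same probability in both experiments. Thus Lemma~\ref{lem:tv} applies to each $N_i$.

To average the resulting bound over the tests, fix $y^{(i)}$ instead. The events $t\in N_i$ are then independent, each has probability at most $p$, and fewer than $4J$ of them can occur. In both experiments, therefore,
\[
\E\binom{|N_i|}{\kappa}\le\frac{(4Jp)^\kappa}{\kappa!}\le\frac{8^\kappa}{\kappa!}.
\]
Summing over $i$, the total variation distance between the learner's inputs in the two experiments is at most $(T+2)16^\kappa/\kappa!$. This is $o(1)$, since $T$ is polynomial in $n$.

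The reduction accepts a satisfiable formula with probability at least $9/10-o(1)$. Hence 3SAT is in RP. \qed
\end{proof}

In terms of the tolerable drift, the exponent $2$ of $d$ in the guarantee of Helmbold and Long cannot be lowered, even at the cost of an arbitrary polynomial dependence on $\e$. Indeed, suppose that an efficient learner tolerated $\Delta=\e^a/d^{2-\delta}$ for some $a,\delta>0$. It would have error $d^{-\delta/a}$ at $\Delta=d^{-2}$, which Theorem~\ref{th:tracking} excludes.

\section{Algorithm}
\label{sec:algorithm}

Our lower bounds are matched by a classical method, whose approximation ratio and use for tracking go back to \cite{AK,HL}. We include a short analysis to show that it needs the drift to be small only in discrepancy.

Take the last $m$ examples. While they are not separable, find an inclusion-minimal non-separable subset by linear programming, and discard it. Then return a halfspace that separates the remaining examples. Each example restricts $(w,\theta)$ to a convex subset of $\Rset^{d+1}$, so by Helly's theorem each discarded set has at most $d+2$ elements. The discarded sets are disjoint, and every halfspace makes a mistake on each of them. The number of mistakes is therefore at most $d+2$ times the minimum.

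\begin{proposition}
\label{prop:upper}
Suppose that $D_{T+1}$ is separable and that the number of mistakes of $h_T\in H_d$ on the last $m\le T$ examples is at most $a$ times the minimum. Then
\[
\E[\cL_{D_{T+1}}(h_T)]\le\frac{2a+1}{m}\sum_{t=T-m+1}^T\dis(D_t,D_{T+1})+\frac{3(d+1)\log(2m+1)}{m}.
\]
\end{proposition}
\begin{proof}
All sums range over the window. Let $\ell_t(h)$ and $\ell'_t(h)$ be the zero-one losses of $h$ on the $t$th example and on an independent copy of it. By Jensen's inequality and symmetrization with independent uniform signs $\sigma_t$,
\[
\E\sup_h\sum_t\big(\cL_{D_t}(h)-2\ell_t(h)\big)\le\E\sup_h\sum_t\Big(\tfrac32\sigma_t(\ell'_t-\ell_t)(h)-\tfrac12(\ell'_t+\ell_t)(h)\Big).
\]
Let $S_h$ denote the sum on the right. Since $\cosh u\le e^{u^2/2}$ and $(\ell'_t-\ell_t)^2\le\ell'_t+\ell_t$, we have $\E_\sigma e^{4S_h/9}\le1$. By Sauer's lemma, there are at most $(2m+1)^{d+1}$ loss patterns on the $2m$ examples. The right-hand side is thus at most $\frac94(d+1)\log(2m+1)$.

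Put $\Gamma=\sum_t\dis(D_t,D_{T+1})$. A halfspace separating $D_{T+1}$ makes at most $\Gamma$ mistakes on the window in expectation, so $\E\sum_t\ell_t(h_T)\le a\Gamma$. Finally, $m\cL_{D_{T+1}}(h_T)\le\sum_t\cL_{D_t}(h_T)+\Gamma$. Combining the three bounds gives the claim. \qed
\end{proof}

With $a=d+2$ and $m=T$, this shows that the exponent in Corollary~\ref{cor:pac} is optimal. In the tracking scenario, each discrepancy in the window is at most $m\Delta$. Taking $m=\lceil\sqrt{d/\Delta}\rceil$ for ERM, and $m=\lceil1/\sqrt\Delta\rceil$ for the algorithm above, gives the following summary.

\begin{corollary}
Let $\Delta$ be as in Theorem~\ref{th:tracking}. ERM over a window tracks halfspaces with error $O(\sqrt{d\Delta}\log d)$, and an efficient learner tracks them with error $O(\min\{1,d\sqrt\Delta\}\log d)$. Unless $\mathrm{NP}=\mathrm{RP}$, the second bound cannot be improved by a factor $d^\delta$ for any $\delta>0$.
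\end{corollary}

\section{Conclusion}

For learners that return halfspaces, efficiency costs a factor $d^{1-o(1)}$ in the number of mistakes, in the discrepancy term of the drifting PAC bound, and in the rate of drift that can be tracked. The last of these costs is caused by drift alone, since every distribution in the hard sequences is separable. Two questions remain open. Our hard instances force error $d^{-\delta}$ for arbitrarily small $\delta$, and we do not know whether the same thresholds hold for constant error. We also do not know whether an efficient improper learner can track halfspaces at drift $d^{-2+\delta}$.

\end{document}
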